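\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{algorithm}[thm]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Sharp Thresholds for Approximating \\ Marginal Likelihoods of Two-Class \\ Mixtures of Independence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the marginal likelihood of contingency tables of growing format,
for the mixture of two independence models with fixed symmetric Dirichlet
priors. We determine the worst-case complexity of approximating it under
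bounds on the average and on the largest one-way margins. Each bound has an
explicit threshold. If either bound is at or below its threshold, there is a
fully polynomial randomized approximation scheme. If both are above, then
polynomial time does not suffice even for a factor $\exp(N^{1-\eps})$, where
$N$ is the sample size, unless ${\rm NP}={\rm RP}$. For $r\times r$ tables
with uniform priors, the thresholds are sample size $2r$ and largest margin~$4$.
\end{abstract}

\section{Introduction}

Lin, Sturmfels and Xu \cite{LSX} showed how to evaluate the marginal
likelihood of a mixture of two independence models exactly. Their algorithms
take polynomial time in the sample size, with an exponent that grows with the
format of the table. For large formats one turns to Monte Carlo methods
\cite{CH}, and \cite[\S 5]{LSX} proposes to study sampling methods adapted
to these integrals. We ask when any such method can succeed, and we find a
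sharp answer.

To see what the answer looks like, take an $r\times r$ table $U$ of counts
with sum $N$, and form the integral
\begin{equation}\label{first}
\int \prod_{i,j=1}^r
\bigl(\sigma_0\theta^{(1)}_i\theta^{(2)}_j+\sigma_1\rho^{(1)}_i\rho^{(2)}_j\bigr)^{U_{ij}}
\,d\sigma\,d\theta\,d\rho
\end{equation}
over a product of five probability simplices. The dimension is $4r-3$, and
the integrand is in general not log-concave. We show that (\ref{first}) can
be approximated to any relative error in polynomial time for all tables with
$N\le 2r$, however the counts are placed. The same holds for all tables whose
row and column sums are at most $4$. Neither number can be raised. The
problem is NP-hard, under randomized reductions, for tables that have both
$N\le 2.001\,r$ and row and column sums at most~$5$.

In general, let $U$ have format $r_1\times\cdots\times r_k$. We give the class
weights the prior ${\rm Beta}(\alpha,\alpha)$. Independently in each of the
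two classes, the distribution of the $i$th variable has the prior
${\rm Dir}(\beta_i,\ldots,\beta_i)$. Let $I(U)$ be the marginal likelihood
without its multinomial coefficient. The input is the format together with
the list of the $N$ observations. An {\em FPRAS} is a randomized algorithm
that returns $I(U)$ within a factor $1\pm\eps$, with probability at least
$3/4$, in time polynomial in the input size and $1/\eps$. A
{\em posterior sampler} draws the hidden classes of the $N$ observations,
within total variation distance $\eps$ of their posterior, in such time.

Write $\mathcal{T}(\delta,\Delta)$ for the set of $k$-way tables, of all
formats, whose one-way margins in direction $i$ are at most $\Delta_i$ and
have average $N/r_i\le\delta_i$. Margins equal to zero are allowed.

\begin{thm}\label{main}
Fix $k\ge2$, positive rationals $\alpha,\beta_i$, positive integers
$\Delta_i$, and rationals $0<\delta_i\le\Delta_i$. Put
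$$
A\,=\,\sum_{i=1}^k\frac{\delta_i}{\delta_i+2\beta_i}
\qquad\hbox{and}\qquad
L\,=\,\sum_{i=1}^k\frac{\Delta_i-1}{\Delta_i+2\beta_i}.
$$
\begin{enumerate}
\item[(a)] If $A\le1$ or $L\le1$, then there are an FPRAS and a posterior
sampler on $\mathcal{T}(\delta,\Delta)$.
\item[(b)] Suppose $A>1$, $L>1$ and ${\rm NP}\ne{\rm RP}$. Then for no
$\eps>0$ does a randomized polynomial time algorithm approximate $I(U)$ on
$\mathcal{T}(\delta,\Delta)$ within a factor $\exp(N^{1-\eps})$. Nor does one
sample the hidden classes within total variation distance $1/2$.
\end{enumerate}
\end{thm}

The algorithm for small samples needs no bound on the margins, and it is
uniform in the model.

\begin{thm}\label{small}
Let $k$, $\alpha$ and the priors be part of the input. Give the $i$th variable
any Dirichlet prior with rational parameters, the same in both classes, and
let $R_i$ be the sum of its parameters. There are an FPRAS and a posterior
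sampler for all inputs that satisfy
\begin{equation}\label{smallcond}
\sum_{i=1}^k\frac{N+2\alpha}{N+2R_i}\,\le\,1 .
\end{equation}
\end{thm}

For an $r_1\times r_2$ table with uniform priors, (\ref{smallcond}) reads
$N+2\le2\sqrt{(r_1-1)(r_2-1)}$.

The idea behind these results is that the posterior of the hidden classes has
two factors. One is a product of P\'olya urns, which pulls observations with a
common value into the same class. The other depends only on the class sizes.
The first factor can create two phases when $L>1$. The second favors balanced
classes when $A>1$. Hardness requires both effects.

Exact and numerical methods for a fixed model are developed in
\cite{BSST,LSX,RM}. Hardness results for other latent variable models appear
in \cite{SR,TD}. The closest earlier work is that of Carlson, Davies, Kolla
and Perkins \cite{CDKP} on the Ising model at fixed magnetization. They give
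algorithms strictly below the tree threshold and hardness above it. From them
we take the plan of reweighting by an external field and of reducing from
minimum bisection. Our interactions are not pairwise, and our class sizes are
random. The latter is the source of the second threshold $A=1$. We also settle
the critical cases. The new ingredients are a real-rootedness property of beta
moments (Lemma \ref{wind}), a sharp influence recursion for urns
(Lemma \ref{infl}), and the random tables in Section 5. Other borrowed
techniques are credited where they are used.

The paper proceeds as follows. Section 2 rewrites the integral in terms of
urns. Section 3 approximates the urn factor for arbitrary tables. Section 4
gives the algorithm for $I(U)$ and proves Theorems \ref{main}(a) and
\ref{small}. Section 5 proves Theorem \ref{main}(b). Section 6 discusses Bayes
factors and Gibbs sampling.

\section{Mixtures and their Urn Systems}

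We record the hidden class of observation $o$ as a {\em spin} $z_o=\pm1$, and
we let $m(z)$ be the number of positive spins. Each value of the $i$th
variable defines an {\em urn} $v$ of type $i$, which contains the observations
with that value. Its size $d_v$ is a margin of $U$, and $\beta_v$ denotes its
Dirichlet parameter. We write $(x)_j=x(x+1)\cdots(x+j-1)$.

Let $\xi_v$ have density proportional to $(1-\xi^2)^{\beta_v-1}$ on $[-1,1]$.
Its odd moments vanish, and
\begin{equation}\label{moments}
\E\,\xi_v^{2j}\,=\,(1/2)_j\,/\,(\beta_v+1/2)_j .
\end{equation}
For $\beta_v=0$ these are the moments of a fair sign. If $v$ contains $b$
positive spins, we set
$$
\phi_v(z)\,=\,\E\prod_{o\in v}(1+\xi_vz_o)
\,=\,2^{d_v}\frac{(\beta_v)_b(\beta_v)_{d_v-b}}{(2\beta_v)_{d_v}} .
$$
Thus $2^{-d_v}\phi_v$ is the law of $d_v$ draws from a P\'olya urn. Define
$$
Z_m=2^{-N}\!\!\sum_{m(z)=m}\prod_v\phi_v(z),\qquad
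w_m=\frac{(\alpha)_m(\alpha)_{N-m}}{\prod_i(R_i)_m(R_i)_{N-m}} .
$$

\begin{lemma}\label{formula}
The marginal likelihood equals
$$
I(U)\,=\,\frac{\prod_v(2\beta_v)_{d_v}}{2^{(k-1)N}(2\alpha)_N}\cdot\sum_{m=0}^NZ_mw_m .
$$
\end{lemma}

\begin{proof}
Expand the likelihood into $2^N$ monomials, one for each $z$, and integrate
each against the Dirichlet densities, as in \cite[\S 5]{LSX}.
\end{proof}

The weights $w_m$ are explicit, so the difficulty lies in the $Z_m$. For
$\lambda>0$ put $Z(\lambda)=\sum_mZ_m\lambda^m$, and let $\nu_\lambda$ be the
law proportional to $\lambda^{m(z)}\prod_v\phi_v(z)$. Expanding the products
and using (\ref{moments}) shows that $Z(1)\ge1$.

These definitions make sense for any {\em urn system}, meaning a set of spins
with a family of multisets of spins. A {\em field} $h$ at the spin $o$ is an
extra factor $e^{hz_o}$. To {\em pin} a spin is to fix its value. We shall
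often remove one member $o$ from an urn $v$, by P\'olya's rule
\begin{equation}\label{polya}
\frac{\phi_v(z)}{\phi_{v\setminus o}(z)}
\,=\,1+\frac{z_o\sum_{j\in v\setminus o}z_j}{d_v-1+2\beta_v}
\,=\,\frac{2\beta_v+2\sum_{j\in v\setminus o}{\bf 1}[z_j=z_o]}{d_v-1+2\beta_v}.
\end{equation}
Since $\log\phi_v$ is convex in $b$, each $\phi_v$ is log-supermodular. By the
FKG inequality \cite{FKG}, any two spins have nonnegative covariance, whatever
the fields.

\section{Summation over Even Subgraphs}

The result of this section holds without conditions on $N$ or on the margins.

\begin{thm}\label{ferro}
There are an FPRAS for $Z(\lambda)$ and a polynomial time approximate sampler
for $\nu_\lambda$. The input is any urn system with positive rational
parameters $\beta_v$ and $\lambda$.
\end{thm}

As in the algorithm of Jerrum and Sinclair for the Ising model \cite{JS}, we
pass to even subgraphs. We use McQuillan's winding method \cite{McQ}, which
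Huang, Lu and Zhang \cite{HLZ} developed for symmetric weights. The key point
is that beta moments meet its hypothesis.

\begin{lemma}\label{wind}
Let $\mu_j$ be the moments (\ref{moments}) for a parameter $\beta\ge0$. For
finite sets $B,B'$ with $|B\triangle B'|$ even, and perfect matchings
$\mathcal{P}$ of $B\triangle B'$, there are numbers $b(B,B',\mathcal{P})\ge0$
such that
$$
\sum_{\mathcal P}b(B,B',\mathcal{P})=\mu_{|B|}\,\mu_{|B'|},\qquad
b(B\triangle\pi,B'\triangle\pi,\mathcal{P})=b(B,B',\mathcal{P})
\ \hbox{ for }\pi\in\mathcal{P}.
$$
The same holds for the rescaled moments $y^j\mu_j$ with $y>0$.
\end{lemma}

\begin{proof}
Fix $B\cap B'$ and $D=B\triangle B'$, of sizes $c$ and $2p$. Rescaling only
contributes the constant $y^{2c+2p}$. We claim that
\begin{equation}\label{gamma}
\sum_{i=0}^{2p}\binom{2p}{i}\mu_{c+i}\,\mu_{c+2p-i}\,t^i
\,=\,\sum_{l=0}^p\gamma_l\,t^l(1+t^2)^{p-l}\quad\hbox{with all }\gamma_l\ge0 .
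\end{equation}
Write $c=2c'-e$ with $e\in\{0,1\}$, and put $p'=p-e$. Only the terms
$i=2j+e$ are nonzero, so we may assume $p'\ge0$. Since
$(2j+e)!=4^jj!\,(e+1/2)_j$, the left side is a positive multiple of
$t^eQ(t^2)$, where
$$
Q(x)=\sum_{j=0}^{p'}\binom{p'}{j}\varphi(j)\varphi(p'-j)x^j,\qquad
\varphi(j)=\frac{(j+e+1/2)_{c'-e}}{\Gamma(j+c'+\beta+1/2)} .
$$
The entire function $\varphi$ is a locally uniform limit of real-rooted real
polynomials, and its zeros are negative. Laguerre's theorem \cite{CC} says
that, for such a function, the map $x^j\mapsto\varphi(j)x^j$ preserves
real-rootedness. Apply this map to $(1+x)^{p'}$, reverse the coefficients, and
apply it again. We find that $Q$ is real-rooted. It is also palindromic with
positive coefficients. Hence it is a positive constant times a product of
factors $1+x$ and $(1+x)^2+gx$ with $g\ge0$. This proves (\ref{gamma}).

Let $l$ be the number of pairs in $\mathcal{P}$ with exactly one element in
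$B$, and set
$$
b(B,B',\mathcal{P})\,=\,\gamma_l\Big/\Bigl(2^l\tbinom pl(2p-1)!!\Bigr).
$$
Flipping a pair does not change $l$. For fixed $\mathcal{P}$, the sum of
$b\cdot t^{|B\cap D|}$ over all choices of $B\cap D$ is the polynomial
(\ref{gamma}) divided by $(2p-1)!!$, the number of matchings. By symmetry,
$\sum_{\mathcal P}b$ depends only on $|B\cap D|$. Comparing coefficients of $t$
completes the proof.
\end{proof}

\begin{example}
The uniform prior has $\mu_2=1/3$ and $\mu_4=1/5$. For $c=0$ and $p=2$, the
identity (\ref{gamma}) is
$\frac15+\frac23t^2+\frac15t^4=\frac15(1+t^2)^2+\frac4{15}t^2$. \qed
\end{example}

\begin{proof}[Proof of Theorem \ref{ferro}]
Form the bipartite multigraph joining each urn to its members. Up to a known
constant, $\lambda^{m(z)}$ equals $\prod_o(1+tz_o)$ with
$t=(\lambda-1)/(\lambda+1)$. The sum over $z$ is even in $t$. So, if
$t\neq0$, we may represent this factor by one more urn, joined to every spin,
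whose variable $\xi$ is $|t|$ times a fair sign. Let $M\ge1$ be the number of
edges. We must compute $Y(1)$, where
$$
Y(y)\,=\,\E\prod_{{\rm edges}\ ov}(1+y\xi_vz_o)
$$
and the spins are independent fair signs.

Fix $0<y\le1$, and put $X_o=z_o$ and $X_v=y\xi_v$. For a set $B$ of
half-edges, let $B_u$ be its part at the vertex $u$, and let
$\omega(B)=\prod_u\E X_u^{|B_u|}$. A {\em defect} of $B$ is an edge with exactly
one half in $B$. If $\omega(B)>0$, then all $|B_u|$ are even, and so is the
number of defects. Let $\Omega_j$ consist of the sets of positive weight with
$j$ defects, and let $Y_j$ be their total weight. Then $Y_0=Y(y)$. The total
weight of the sets with prescribed defects is obtained by replacing
$1+X_vz_o$ with $X_v+z_o$ on those edges. Since $|X_v+z_o|=1+X_vz_o$, we get
\begin{equation}\label{defects}
Y_j\,\le\,\tbinom Mj\,Y_0 .
\end{equation}

Consider the lazy Metropolis chain on $\Omega=\Omega_0\cup\Omega_2$, with
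stationary law proportional to $\omega$, which proposes to flip two random
half-edges. We bound its spectral gap. Let $B\in\Omega_0$, $B'\in\Omega$ and
$D=B\triangle B'$. Multiplying the identities of Lemma \ref{wind} over all
vertices gives $\omega(B)\omega(B')=\sum_{\mathcal P}b(B,B',\mathcal{P})$, where
$\mathcal{P}$ pairs up the half-edges of $D$ at each vertex. These pairs and
the full edges in $D$ form cycles and at most one path. Order the pairs by
walking along each cycle in turn and then along the path, by a rule that
depends only on $\mathcal{P}$. Flipping the pairs in this order gives a route
of length at most $M$ from $B$ to $B'$. We give it weight $b(B,B',\mathcal{P})$.

A set $C$ on this route has at most two defects, and $C'=C\triangle D$ has at
most four. Moreover $b(B,B',\mathcal{P})=b(C,C',\mathcal{P})$, so routes of
positive weight stay in $\Omega$. The triple $(C,C',\mathcal{P})$ and the
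position of $C$ on the route determine $(B,B')$. By (\ref{defects}), the routes
through $C$ have total weight at most
$$
(M+1)\,\omega(C)\,(Y_0+Y_2+Y_4)\,\le\,2M^5\omega(C)Y_0 .
$$
For any function $F$ on $\Omega$, the Cauchy--Schwarz inequality now gives
\begin{align*}
\Var F\,&\le\,\sum_{B\in\Omega_0,\,B'\in\Omega}
\frac{\omega(B)\omega(B')}{Y_0(Y_0+Y_2)}\bigl(F(B)-F(B')\bigr)^2\\
&\le\,2M^6\!\!\sum_{|C_1\triangle C_2|=2}\!\!
\frac{\min(\omega(C_1),\omega(C_2))}{Y_0+Y_2}\bigl(F(C_1)-F(C_2)\bigr)^2 .
\end{align*}
So the inverse spectral gap is $O(M^8)$. The empty set has stationary
probability at least $2^{-M}M^{-2}$, and $\Omega_0$ has probability at least
$M^{-2}$. Hence we can sample approximately from $\omega$ on $\Omega_0$ in
polynomial time.

For $y'=(1-\frac1{2M})y$, the ratio $Y(y')/Y(y)$ is the mean of
$(y'/y)^{|B|/2}\in[\frac12,1]$ under this law. Also $1\le Y(y)\le(1+y)^M$.
Estimating $O(M\log(M/\eps))$ consecutive ratios gives the FPRAS.

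To sample spins we use self-reduction, as in \cite{JVV,RW}. The last
expression in (\ref{polya}) writes the law as a mixture of $d_v$ laws. In each
of them $o$ is removed from $v$, and in all but one it is identified with
another member of $v$. An identified spin keeps all its edges, including
those that carry the factors $1+tz_o$. The FPRAS applies to these
multigraphs. So we can estimate the mixture weights and choose a component.
We repeat until the original urns are empty. The remaining spins are then
independent with known means.
\end{proof}

\section{Algorithms}

Theorem \ref{ferro} evaluates $\sum_mZ_mw_m$ when $w$ is a geometric sequence.
We now treat the actual weights. One algorithm serves in both tractable regimes.

\subsection{Averaging over Fields}

Put $\widehat Z_m=\inf_{\lambda>0}Z(\lambda)\lambda^{-m}$. The cost of our
algorithm is governed by
$$
G\,=\,\max_m\widehat Z_mw_m\Big/\sum_mZ_mw_m .
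$$
Let $\mathcal{G}$ be the shortest progression of powers of $1+1/N$ whose range
covers $[2^{-(k+1)N},2^{(k+1)N}]$. It has $O(kN^2)$ elements.

\begin{algorithm}[Marginal Likelihood]\label{alg} $ $\\
{\bf Input:} The table, the priors, a tolerance $\eps$, and a bound $G_0\ge\max(G,1)$.\\
{\bf Output:} An approximation of $I(U)$.\\
{\bf Step 1}: Estimate $Z(\lambda)$ within a factor $1\pm\eps/10$ for all $\lambda\in\mathcal{G}$.\\
{\bf Step 2}: Repeat $O(|\mathcal{G}|G_0/\eps^2)$ times: choose
$\lambda\in\mathcal{G}$ uniformly, draw $z$ from $\nu_\lambda$, and record $V_{m(z)}$, where
$$
V_m\,=\,|\mathcal{G}|\,w_m\Big/\sum_{\lambda\in\mathcal{G}}\lambda^m/Z(\lambda).
$$
{\bf Step 3}: Multiply the average by the constant in Lemma \ref{formula}.
\end{algorithm}

\begin{prop}\label{gapprop}
On any class of inputs where $G$ is polynomially bounded, Algorithm \ref{alg}
is an FPRAS, and there is a posterior sampler.
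\end{prop}

\begin{proof}
We have $Z(1)\le2^{kN}$ and $Z_0=Z_N\ge2^{-N}$. So at the smallest grid point
$Z(\lambda)\le2Z_0$, and decreasing $\lambda$ further lowers
$Z(\lambda)\lambda^{-m}$ by at most a factor $2$. The largest grid point is
symmetric. Between neighboring grid points the function changes by at most a
factor $e$. Hence $V_m\le e|\mathcal{G}|\widehat Z_mw_m$.

With exact values and exact samples, $V_{m(z)}$ has mean $\sum_mZ_mw_m$, and it
is at most $e|\mathcal{G}|G$ times that mean. Chebyshev's inequality gives the
accuracy. Accepting $z$ with probability $V_{m(z)}/\max_mV_m$ gives a
posterior sample after polynomially many trials. By Theorem \ref{ferro}, the
errors and failure probabilities of the subroutines can be made smaller than
any inverse polynomial.
\end{proof}

\subsection{Small Samples}

\begin{proof}[Proof of Theorem \ref{small}]
For $0<m<N$, the second difference of $\log((R)_m(R)_{N-m})$ at $m$ is
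$$
D(R)=\int_{R-1}^R\frac{q(u)\,du}{N+2u},\qquad\hbox{where}\quad
q(u)=\frac{(N+2u)^2}{(m+u)(N-m+u)} .
$$
The function $q$ is nonincreasing, and (\ref{smallcond}) forces
$R_i\ge\alpha$. Shifting the variable by $R_i-\alpha$ gives
$D(R_i)\le\frac{N+2\alpha}{N+2R_i}D(\alpha)$. Hence
$\sum_iD(R_i)\le D(\alpha)$, which says that $w$ is log-convex. For each $m$
there is then a $\lambda>0$ with $w_j\ge w_m\lambda^{j-m}$ for all $j$.
Therefore $\sum_jZ_jw_j\ge w_mZ(\lambda)\lambda^{-m}\ge w_m\widehat Z_m$. So
$G\le1$, and Proposition \ref{gapprop} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a) for $A\le1$]
Here $R_i=r_i\beta_i\ge N\beta_i/\delta_i$. Fix integers
$c_i\ge\alpha(1+2\beta_i/\delta_i)$. The numbers $R_i+c_i$ satisfy
(\ref{smallcond}), so they define a log-convex sequence $w'$. Since
$1\le(R+c)_m/(R)_m\le(1+N/R)^c$, the ratio $w/w'$ lies between two positive
constants. Hence $G=O(1)$. The bounds $\Delta_i$ were not used.
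\end{proof}

\begin{remark}
In \cite{LSX} an observation may contain $s_i$ identically distributed copies
of the $i$th variable. Urns then become multisets, which Theorem \ref{ferro}
allows. The factor $(R_i)_m$ in $w_m$ becomes
$(R_i)_{s_im}=s_i^{s_im}\prod_{j=0}^{s_i-1}((R_i+j)/s_i)_m$. With $\sum_is_i$ in
place of $k$, the proof above extends Theorem \ref{small} to these
Segre--Veronese models, under the condition
$\sum_is_i^2(N+2\alpha)/(s_iN+2R_i)\le1$. \qed
\end{remark}

\subsection{Small Margins}

In this subsection each spin lies in at most one urn of each type, with
multiplicity one. An urn of type $i$ has parameter $\beta_i$ and size at most
$\Delta_i$. We allow arbitrary fields and pinned spins. A function is
{\em $1$-Lipschitz} if flipping one spin changes it by at most $1$.

\begin{lemma}\label{infl}
Suppose $L<1$, and put $\Lambda=1/(1-L)$. For every unpinned spin $o$ and every
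$1$-Lipschitz function $F$,
$$
\bigl|\,\E[F\mid z_o=1]-\E[F\mid z_o=-1]\,\bigr|\,\le\,\Lambda .
$$
\end{lemma}

\begin{proof}
Call the left side the {\em influence} of $o$. Put
$$
\ell_i=\frac{\Delta_i-1}{\Delta_i+2\beta_i},\qquad
X_i=\Lambda(1-\ell_i)=1+\Lambda\sum_{j\ne i}\ell_j,\qquad
H_i(d)=\frac{d-1}{2\beta_i+1}X_i .
$$
Then $H_i(\Delta_i)=\Lambda\ell_i$. We claim that, if $F$ does not depend on
$z_o$, the influence is at most $\sum_{v\ni o}H_{{\rm type}(v)}(d_v)$.
Dependence on $z_o$ adds at most $1$. As $1+\Lambda L=\Lambda$, the claim
implies the lemma.

We use induction on $\sum_vd_v$. Following Weitz \cite{Wei}, split $o$ into one
copy for each of its urns. Pin all copies to $1$ and flip them one at a time.
This reduces the claim to the case where $o$ lies in a single urn $v$. Let $v$
have type $i$ and size $d+1$. For $d=0$ the influence is zero, so let $d\ge1$.
Put $K=d+2\beta_i$ and $\sigma=\sum_{j\in v\setminus o}z_j$, and take all
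moments in the system without $o$. By (\ref{polya}), conditioning on
$z_o=\pm1$ reweights that system by $1\pm\sigma/K$. So the influence equals
\begin{equation}\label{inflformula}
\frac{2\,|\Cov(F,\sigma)|}{K\bigl(1-(\E\sigma)^2/K^2\bigr)} .
\end{equation}
By induction, each unpinned $j\in v\setminus o$ has influence at most
$X_i+H_i(d)$. Hence $2|\Cov(F,z_j)|\le(1-(\E z_j)^2)(X_i+H_i(d))$, and this is
trivially true for pinned $j$. Moreover
$$
\sum_j\bigl(1-(\E z_j)^2\bigr)\,\le\,d\bigl(1-(\E\sigma)^2/d^2\bigr)
\,\le\,d\bigl(1-(\E\sigma)^2/K^2\bigr).
$$
Thus (\ref{inflformula}) is at most $\frac dK(X_i+H_i(d))=H_i(d+1)$.
\end{proof}

We convert this bound into a variance inequality by a localization scheme in
the sense of Chen and Eldan \cite{CE}. The idea of integrating a subcritical
bound up to the critical point comes from \cite{BD,CCYZ}. Our scheme increases
the Dirichlet parameters. Write
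$\mathcal{E}(F)=\sum_o\E\Var(F\mid z_j,\,j\ne o)$.

\begin{prop}\label{poincare}
Suppose $L\le1$ and $N\ge2$. Every $\nu_\lambda$ satisfies
$\Var F\le N^{C}\mathcal{E}(F)$ for all $F$, where $C$ depends only on
$k,\beta,\Delta$.
\end{prop}

\begin{proof}
For $0\le y\le1$, replace $\phi_v$ by
$$
\phi_{v,y}=\prod_{j=0}^{b-1}(1+jy/\beta_v)\prod_{j=0}^{d_v-b-1}(1+jy/\beta_v).
$$
Up to constants, this is the urn system with parameters $\beta_i/y$. Its value
of $L$ is at most $1-c(1-y)$, where $c=\min_i2\beta_i/(\Delta_i+2\beta_i)$. So
its influences are at most $\Lambda(y)=\min\{N,1/(c(1-y))\}$. Let
$\mathcal{C}(y)$ be the least constant with
$\Var F\le\mathcal{C}(y)\mathcal{E}(F)$ for all pinnings of this system. At
$y=0$ the spins are independent, so $\mathcal{C}(0)\le1$.

Fix $y>0$ and a pinning. On functions of mean zero, let $\Pi_v$ be the
conditional expectation given the spins in $v$. Flipping one spin affects at
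most $k$ of the functions $\Pi_vF$. So $\sum_v\Pi_v$ multiplies Lipschitz
constants by at most $k\Lambda(y)$. Applying this to the eigenfunctions of
this self-adjoint operator, we get
\begin{equation}\label{proj}
\sum_v\E(\Pi_vF)^2\,\le\,k\Lambda(y)\,\E F^2\qquad\hbox{when }\E F=0 .
\end{equation}

Draw $z$, and mark each urn independently with probability
$1-\phi_{v,y-\eps}(z)/\phi_{v,y}(z)$. This probability depends only on the
spins in $v$, and it is at most $C_0\eps$ for $C_0=\max_i\Delta_i^2/\beta_i$.
Let $\mathcal{O}$ record the marked urns and the spins in them. Given
$\mathcal{O}$, the law of $z$ is a pinning of the system at $y-\eps$.
Further conditioning cannot increase an expected conditional variance, so
$$
\E\Var(F\mid\mathcal{O})\,\le\,\mathcal{C}(y-\eps)\,\mathcal{E}(F).
$$
Let $\E F=0$, and consider $\E(\E[F\mid\mathcal{O}]^2)$. The outcome with no
mark reweights the law by $1+O(\eps)$, so it contributes $O(\eps^2)\E F^2$. So
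do the outcomes with two or more marks. The outcomes where only $v$ is marked
contribute at most $C_0\eps\,\E(\Pi_vF)^2+O(\eps^2)\E F^2$. The implied
constants do not depend on $y$, $F$ or the pinning. By (\ref{proj}) and the law
of total variance,
$$
\bigl(1-kC_0\Lambda(y)\eps-O(\eps^2)\bigr)\,\mathcal{C}(y)\,\le\,\mathcal{C}(y-\eps).
$$
Iterating and letting $\eps\to0$ gives
$\log\mathcal{C}(1)\le kC_0\int_0^1\Lambda(y)\,dy=O(\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a) for $L\le1$]
Given $m<N$, choose $\lambda$ such that the event $m(z)\le m$ has probability
$1/2$ under $\nu_\lambda$. Its indicator $F$ has $\Var F=1/4$ and
$\mathcal{E}(F)\le NZ_m\lambda^m/Z(\lambda)$. By Proposition \ref{poincare},
$\widehat Z_m\le4N^{C+1}Z_m$. Also $\widehat Z_N=Z_N$. Hence $G\le4N^{C+1}$,
and Proposition \ref{gapprop} applies.
\end{proof}

\section{Construction of Hard Tables}

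Assume now that $A>1$ and $L>1$. Our tables consist of a large {\em filler},
which enforces balance, and of small {\em gadgets}, each with two phases.
Random gadgets of this general kind go back to Sly \cite{Sly}. The letters
$c,C$ denote positive constants that depend only on the fixed parameters, and
$\langle\cdot\rangle$ denotes expectation in an urn system.

Let $J(x)=x\artanh x+\frac12\log(1-x^2)$, extended continuously to $[-1,1]$.
Its power series shows that $J(x)\le x^2$, and that $J(ax)\le a^2J(x)$ for
$0\le a\le1$. The probability $P_0(x)$ that $n$ fair signs have mean $x$ lies
between $e^{-nJ(x)}/(n+1)$ and $e^{-nJ(x)}$.

Suppose that $n$ given spins with mean $x$ are distributed uniformly at random
into disjoint urns of prescribed sizes. By symmetry,
\begin{equation}\label{anneal}
\E\prod_v\phi_v(z)\,=\,P(x)/P_0(x),
\end{equation}
where $P(x)$ is the probability of mean $x$ when the urns are filled
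independently with laws $2^{-d_v}\phi_v$. The sum of the spins in one such urn,
of size $d$ and parameter $\beta$, has moment generating function
$M_d(h)=\E(\cosh h+\xi\sinh h)^d$. The binomial series gives
\begin{equation}\label{gf}
\sum_{d\ge0}\frac{(2\beta)_d}{d!}M_d(h)u^d\,=\,(1-ue^h)^{-\beta}(1-ue^{-h})^{-\beta}.
\end{equation}

\subsection{The Filler}

\begin{lemma}\label{chernoff}
Take $n/\delta$ urns with parameter $\beta$, with sizes $\lfloor\delta\rfloor$
or $\lceil\delta\rceil$ adding up to $n$. Put $a=\delta/(\delta+2\beta)$. Then
$$
P(x)\,\le\,\exp\bigl(-n\,[\,J(x)-J(ax)/a+c_0x^2\,]\bigr),
$$
where $c_0>0$ is a continuous function of $\delta$ and $\beta$.
\end{lemma}

\begin{proof}
We bound the probability of mean at least $x$, for $0\le x<1$. Symmetry and a
limit give the other cases. Define $u$ and $h$ by
$ue^{\pm h}=a(1\pm x)/(1\pm ax)$. Then $h=\artanh x-\artanh ax$, and
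$\tanh h\ge(1-a)x$. Let $D$ be negative binomial, with probabilities
$(1-a)^{2\beta}(2\beta)_da^d/d!$. Its mean is $\delta$. By (\ref{gf}),
$\E[M_D(h)(u/a)^D]=(1-a^2x^2)^\beta$. Jensen's inequality yields
$$
\delta^{-1}\E\log M_D(h)\,\le\,\frac{\log(1-a^2x^2)}{2a}-\frac{\log(1-x^2)}2
\,=\,hx-J(x)+\frac{J(ax)}a .
$$
The sequence $\log M_d(h)$ is convex in $d$. Its second difference at $d=1$ is
$\gamma=\log(1+\tanh^2h/(2\beta+1))$, so it stays convex after we subtract
$\gamma\,(d-1)^+$. Among integer distributions with mean $\delta$, that of our
urn sizes minimizes the mean of every convex sequence. So the average of
$\log M_{d_v}(h)$ over the urns is at most
$$
\E\log M_D(h)-\gamma\,\bigl[(1-a)^{2\beta}-(1-\delta)^+\bigr].
$$
The bracket is positive because $(1-a)^{2\beta}>e^{-\delta}$. Also
$\gamma\ge(1-a)^2x^2/(4\beta+2)$. Now apply Chernoff's bound with parameter $h$.
\end{proof}

Multiplying all $\delta_i$ by a rational number less than $1$ shrinks the class
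$\mathcal{T}(\delta,\Delta)$. As $A$ decreases to $1$ in this way, the constants
of Lemma \ref{chernoff} stay above some $c_0>0$. We may therefore assume
\begin{equation}\label{wlog}
\delta_i<\Delta_i\qquad\hbox{and}\qquad0<A-1\le c_0/2 .
\end{equation}
Our tables will have $N$ even and $r_i=N/\delta_i$. Put
$a_i=\delta_i/(\delta_i+2\beta_i)$. Stirling's formula gives, uniformly in $m$,
\begin{equation}\label{stirling}
\log\frac{w_m}{w_{N/2}}=N\psi\Bigl(\frac{2m-N}N\Bigr)+O(\log N),\quad
\psi(x)=J(x)-\sum_i\frac{J(a_ix)}{a_i} .
\end{equation}
Here $\psi(x)\ge-(A-1)x^2$ everywhere, and
$\psi(x)=-\frac12(A-1)x^2+O(x^4)$ near $0$.

The filler has $N'$ observations. Independently for each $i$, we distribute
them at random into $N'/\delta_i$ urns of type $i$, with sizes as in
Lemma \ref{chernoff}. Let $S$ be the sum of their spins. If the other $N-N'$
spins of the table have sum $u$, then the filler contributes its partition
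function $Z_{\rm fill}$ times $w_{N/2}$ times
$$
W(u)\,=\,\langle w_{(N+S+u)/2}\rangle/w_{N/2}.
$$

\begin{lemma}\label{filler}
There is a constant $\eta>0$ such that, for large $N$ and $N'\ge(1-\eta)N$, the
following holds with probability at least $0.99$. For all possible $u$,
$$
-Cu^2/N-C\log^2N\,\le\,\log W(u)\,\le\,-cu^2/N+C\log N .
$$
\end{lemma}

\begin{proof}
By (\ref{anneal}) and Lemma \ref{chernoff}, the spin vectors with $S=xN'$ make
an expected contribution of at most $N^Ce^{-N'(\psi(x)+c_0x^2)}$ to
$Z_{\rm fill}$. Recall that $Z_{\rm fill}\ge1$. By Markov's inequality, with
probability at least $0.99$ the filler satisfies
\begin{equation}\label{filltail}
{\rm Prob}(S=xN')\,\le\,N^Ce^{-N'(\psi(x)+c_0x^2)}\,\le\,N^Ce^{-c_0N'x^2/2}
\quad\hbox{for all }x .
\end{equation}
The second inequality uses (\ref{wlog}). In particular $|S|\le\sqrt N\log N$
with probability at least $1/2$. With (\ref{stirling}), this gives the lower bound.

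Choose $x_1>0$ such that $\psi(x)\le-cx^2$ for $|x|\le2x_1$, and let
$\eta\le x_1$. Up to $O(\log N)$, a term of $W(u)$ with $|x|\le x_1$ has
logarithm at most $-c(S+u)^2/N-c_0S^2/(2N)$. This is at most $-c'u^2/N$. For
$|x|>x_1$, note that $(S+u)/N$ is within $2\eta$ of $x$. Since $\psi$ is
uniformly continuous, the first bound in (\ref{filltail}) shows that such a
term has logarithm at most $-c'N$ when $\eta$ is small. This gives the upper
bound.
\end{proof}

\subsection{A Gadget with Two Phases}

Each summand of $L$ is less than $1$, so we may assume
$\Delta_1,\Delta_2\ge2$. With $M_{\Delta_i}$ taken at the parameter $\beta_i$, put
$$
J_i(x)=\sup_h\Bigl(hx-\frac{\log M_{\Delta_i}(h)}{\Delta_i}\Bigr),\qquad
K_i=J-J_i,\qquad f=-J+\sum_iK_i .
$$
These functions are even, continuous on $[-1,1]$, and analytic inside.

\begin{lemma}\label{phases}
Each $K_i$ is Lipschitz, and $K_i'>0$ on $(0,1)$ if $\Delta_i\ge2$. There is
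an $x_*\in(0,1)$ such that $f(x)\le f(x_*)-c(x-x_*)^2$ on $[0,1]$.
\end{lemma}

\begin{proof}
Consider one urn of size $d$ and parameter $\beta$, with field $h>0$ at each
member. Write its mean spin as $x=M_d'/(dM_d)=\tanh(h+g(d))$. By (\ref{polya}),
\begin{equation}\label{star}
g(1)=0,\qquad\tanh g(d+1)=\frac d{d+2\beta}\tanh(h+g(d)).
\end{equation}
So $g(d)$ increases with $d$, is bounded in $h$, and is positive for $d\ge2$.
For $d=\Delta_i$ we have $J_i'(x)=h$ and $K_i'(x)=g(d)$. This proves the first
assertion.

Let $d\ge2$ and $\rho(h)=(\artanh x)/h>1$. By (\ref{gf}), $M_d$ is a multiple of
a Gegenbauer polynomial in $\cosh h$. Hence
$M_d''+2\beta\coth h\,M_d'=d(d+2\beta)M_d$. In terms of $\rho$ this equation reads
$$
h\rho'\,=\,d+\beta-\rho-\beta\,\frac{\sinh((2\rho-1)h)}{\sinh h}.
$$
For $\rho>1$ and $h>0$, both partial derivatives of the right side are
negative. So $h\rho'$ has negative derivative wherever it is nonnegative. It
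tends to $0$ as $h\to0$, and therefore it is negative for all $h>0$. Thus
$\rho$ decreases, with negative derivative, from $(d+2\beta)/(1+2\beta)$ to $1$.

It follows that $f'(x)/\artanh x=-1+\sum_i(1-1/\rho_i)$ decreases on $(0,1)$,
with negative derivative, from $L-1>0$ to $-1$. Here $\rho_i=1$ if
$\Delta_i=1$. So $f$ has a unique maximum on $[0,1]$, which is interior and
nondegenerate.
\end{proof}

Put $h_i=J_i'(x_*)$, $g_i=K_i'(x_*)$ and $\tau=\tanh g_1>0$. The equation
$f'(x_*)=0$ says that $h_i=\sum_{j\ne i}g_j$. The number $\tau$ is algebraic,
since the conditions that determine it are semialgebraic over $\mathbb{Q}$ in
$x_*$ and the $e^{h_i}$.

The gadget has $n$ ordinary spins and $T$ {\em terminals}. All $n+T$ spins are
distributed at random into urns of type $1$ and size $\Delta_1$. Independently
for each $i\ge2$, the ordinary spins are distributed at random into urns of type
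$i$ and size $\Delta_i$. Let $x$ and $y$ be the means of the ordinary and of
the terminal spins. Let $Z_{\rm gad}$ be the value $Z(1)$ for this system.

\begin{lemma}\label{gadget}
If $T/n$ is small enough, then with probability at least $0.99$ the gadget
satisfies, for all $x\ge0$ and all $y$,
$$
{\rm Prob}(x,y)\,\le\,\exp\bigl(-cn(x-x_*)^2-\tfrac12T(y-\tau)^2+C(T^2/n+\log n)\bigr).
$$
The law is invariant under $(x,y)\mapsto(-x,-y)$.
\end{lemma}

\begin{proof}
By (\ref{anneal}) and Chernoff's bound, the expected contribution of $(x,y)$ to
$Z_{\rm gad}$ is at most $n^Ce^{F(x,y)}$, where
$$
F(x,y)=-nJ(x)-TJ(y)+(n+T)K_1\Bigl(\frac{nx+Ty}{n+T}\Bigr)+n\sum_{i\ge2}K_i(x).
$$
Put $F_*=nf(x_*)+T(K_1(x_*)-g_1x_*+\log\cosh g_1)$. For $x$ in a fixed small
neighborhood of $x_*$, Taylor's formula gives
$$
F=nf(x)+T\bigl(K_1(x_*)+g_1(y-x_*)-J(y)\bigr)+O(T|x-x_*|+T^2/n).
$$
Since $J''\ge1$, we have $g_1y-J(y)\le\log\cosh g_1-\frac12(y-\tau)^2$. Outside
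that neighborhood, $F=nf(x)+O(T)$. In both cases Lemma \ref{phases} gives
$$
F(x,y)\,\le\,F_*-cn(x-x_*)^2-\tfrac12T(y-\tau)^2+CT^2/n .
$$
By Markov's inequality, it remains to show that every gadget has
$\log Z_{\rm gad}\ge F_*$.

Ruozzi \cite{Ruo} proved that the Bethe approximation is a lower bound for the
partition function of binary variables with log-supermodular factors. For an
urn system with fields $B_o$, in our normalization, this says
$$
\log Z\,\ge\,\sum_o\bigl(B_ox_o+(\deg o-1)J(x_o)\bigr)
-\sum_v{\rm KL}\bigl(\pi_v\,\|\,2^{-d_v}\phi_v\bigr).
$$
Here $\deg o$ counts the urns containing $o$, and the $\pi_v$ are any laws on
the spins of the urns under which $z_o$ has mean $x_o$. Put the field $h_1$ on
all terminals. For $v$ of type $i$, let $\pi_v$ be the urn law with field $h_i$
at each member. Then all $x_o=x_*$, and the resulting partition function $Z^+$
satisfies
\begin{equation}\label{bethe}
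\log Z^+\,\ge\,nf(x_*)+T(h_1x_*-J_1(x_*)).
\end{equation}

To remove the fields we need an urn version of the Bethe upper bound on
magnetization, which is familiar for the Ising model. Let $g_i(d)$ be the
sequence (\ref{star}) for $\beta_i$ and $h_i$, so that
$g_i(d)\le g_i(\Delta_i)=g_i$ for $d\le\Delta_i$. Let each terminal have field
$B_o\in\{0,h_1\}$, and let the other spins have field $0$. We claim that
\begin{equation}\label{mag}
\langle z_o\rangle\,\le\,\tanh\Bigl(B_o+\sum_{v\ni o}g_{{\rm type}(v)}(d_v)\Bigr)
\end{equation}
in every system obtained from the gadget by removing members from urns.

We use induction on $\sum_vd_v$. The claim is clear if $o$ lies in no urn.
Otherwise remove $o$ from an urn $v$ of type $i$ and size $d+1$, and use primes
for the smaller system. With
$\zeta=\sum_{j\in v\setminus o}z_j/(d+2\beta_i)$, the rule (\ref{polya}) gives
$$
\langle z_o\rangle=\frac{\langle z_o\rangle'+\langle\zeta\rangle'}{1+\langle z_o\zeta\rangle'} .
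$$
If the numerator is negative, (\ref{mag}) holds. If not, the FKG inequality
bounds the fraction by
$\tanh(\artanh\langle z_o\rangle'+\artanh\langle\zeta\rangle')$. By induction
and the relation $h_i=\sum_{j\ne i}g_j$, each member of $v\setminus o$ has mean
at most $\tanh(h_i+g_i(d))$. So $\langle\zeta\rangle'\le\tanh g_i(d+1)$ by
(\ref{star}). The induction hypothesis for $o$ now gives (\ref{mag}).

In particular, every terminal has mean at most $\tanh(h_1+g_1)=x_*$. Switch off
the terminal fields one at a time. Each step multiplies the partition function by
$$
\langle e^{-h_1z_o}\rangle\,\ge\,\cosh h_1-x_*\sinh h_1\,=\,\cosh g_1/\cosh(h_1+g_1).
$$
Since $J(x_*)=(h_1+g_1)x_*-\log\cosh(h_1+g_1)$, this and (\ref{bethe}) give
$\log Z_{\rm gad}\ge F_*$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We may assume $\eps<1$. Computing the minimum bisection width of a cubic graph
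is NP-hard \cite{BCLS}. Let $H$ be a cubic graph with $q$ vertices, where $q$
is large. Its bisection width is $(3q/2-{\rm OPT})/2$, where
$$
{\rm OPT}=\max\Bigl\{\sum_{ij\in H}\chi_i\chi_j\,:\,\chi\in\{\pm1\}^q,\ \sum_j\chi_j=0\Bigr\}.
$$
Choose $n\asymp q^{\lceil8/\eps\rceil}$ and $T\asymp n/q^4$. All sizes are taken
to be multiples of a fixed integer that makes the divisions below exact.

Place a copy of one random gadget at each vertex of $H$. In each copy,
independently, order the terminals at random and cut the list into three equal
parts, one for each incident edge. For each edge, match the two corresponding
parts in order. Join each matched pair $o,o'$ by a chain through $2l$ new
observations, using urns of size two and of types $2,1,2,\ldots,2$. Averaging
the chain over its new spins gives the factor
$$
1+\kappa z_oz_{o'},\qquad\kappa=(2\beta_1+1)^{-l}(2\beta_2+1)^{-l-1}.
$$
Choose $l=O(\log q)$ such that $\kappa\asymp q^{-2}$. Whenever an observation
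still lacks an urn of some type, give it one of size one. Such an urn has
$\phi_v=1$.

So far there are $N''=(1+o(1))qn$ observations and $(1+o(1))qn/\Delta_i$ urns
of type $i$. Since $\delta_i<\Delta_i$, we can add empty urns until there are
$N''/\delta_i$. Finally add a filler with $N'=\lceil1/\eta\rceil N''$
observations. The result is a table $U\in\mathcal{T}(\delta,\Delta)$ with
$N\asymp qn$ and $r_i=N/\delta_i$. Assume that the conclusions of
Lemmas \ref{filler} and \ref{gadget} hold. We have
\begin{equation}\label{factor}
\sum_mZ_mw_m\,=\,w_{N/2}\,Z_{\rm fill}\,Z_{\rm gad}^q\cdot Q .
\end{equation}
Here $Q$ is the mean of $W(u)$ times the chain weights, when the gadgets have
their own independent laws and the chain spins are fair.

We shall evaluate $\log Q$ up to $o(\kappa T)$. Note that
$\kappa T\asymp n/q^6$, and that each of
\begin{equation}\label{errors}
\kappa^2qT,\qquad ql^2T^2/n,\qquad q\log^2n
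\end{equation}
is $o(\kappa T)$. Let $(x_j,y_j)$ be the means in the $j$th gadget, and let
$\Sigma=\sum z_oz_{o'}$ over the matched pairs. Then $u=n\sum_jx_j+O(qlT)$.
Apply Lemma \ref{filler} and average over the chain spins. Up to a factor
$e^{o(\kappa T)}$, the weight of a configuration of the gadgets in $Q$ lies
between two expressions
\begin{equation}\label{sandwich}
\exp\Bigl(\kappa\Sigma-\vartheta\,\frac nq\bigl(\textstyle\sum_jx_j\bigr)^2\Bigr),
\end{equation}
with $\vartheta=C$ below and $\vartheta=c$ above.

For fixed spins, the mean of $\Sigma$ over the random orders is
$\overline\Sigma=\frac T3\sum_{ij\in H}y_iy_j$. A transposition changes $\Sigma$
by at most $4$. Revealing the orders entry by entry, Azuma's inequality gives
$\E e^{\pm\kappa(\Sigma-\overline\Sigma)}\le e^{8\kappa^2qT}$. Fix any law on the
spins that does not depend on the orders. By Markov's inequality, with
probability at least $0.99$ the means of both
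$e^{\pm\kappa(\Sigma-\overline\Sigma)}$ under that law are at most
$200e^{8\kappa^2qT}$. Their product is at least $1$, so both are
$e^{o(\kappa T)}$. We may thus replace $\Sigma$ by $\overline\Sigma$ in three
means of (\ref{sandwich}): the lower bound for $Q$, the upper bound for $Q$,
and the upper bound restricted to configurations whose signs
$\chi_j={\rm sign}(x_j)$ are not a minimum bisection. We put ${\rm sign}(0)=1$.

Write $x_j=\chi_jx_*+e_j$ and $y_j=\chi_j\tau+e_j'$. Then
\begin{equation}\label{meanfield}
\Bigl|\kappa\overline\Sigma-\frac{\kappa T\tau^2}3\sum_{ij\in H}\chi_i\chi_j\Bigr|
\,\le\,\kappa T\sum_j|e'_j|\,\le\,\frac T2\sum_j(e_j')^2+\frac{\kappa^2qT}2 .
\end{equation}
Also $x_*^2(\sum_j\chi_j)^2\le2(\sum_jx_j)^2+2q\sum_je_j^2$. By
Lemma \ref{gadget}, the configurations with signs $\chi$ contribute at most
\begin{equation}\label{upper}
\exp\Bigl(\frac{\kappa T\tau^2}3\sum_{ij\in H}\chi_i\chi_j
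-c\,\frac nq\bigl(\textstyle\sum_j\chi_j\bigr)^2+o(\kappa T)\Bigr)
\end{equation}
to the upper bound. Since $\kappa Tq=o(n/q)$, unbalanced signs are negligible.

For the lower bound, fix a minimum bisection $\chi$. By Lemma \ref{gadget},
each gadget has probability at least $1/4$ of having the sign $\chi_j$ and
satisfying $ne_j^2+T(e_j')^2\le C(T^2/n+\log n)$. If all gadgets do so, then
$\frac nq(\sum_jx_j)^2$ and the right side of (\ref{meanfield}) are
$o(\kappa T)$, by (\ref{errors}). We conclude that, with probability at least $0.95$,
\begin{equation}\label{final}
\log Q\,=\,\tfrac13\kappa T\tau^2\,\bigl({\rm OPT}+o(1)\bigr).
\end{equation}

Theorem \ref{ferro} approximates the other factors in (\ref{factor}), and $\tau$
is a fixed algebraic number. Moreover $\kappa T\asymp N/q^7$, so
$N^{1-\eps}=o(\kappa T)$. An approximation of $I(U)$ within $\exp(N^{1-\eps})$
therefore determines the integer ${\rm OPT}$. By (\ref{upper}) and
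(\ref{final}), the signs $\chi$ of a posterior sample form a minimum bisection
with probability $1-o(1)$. A sampler with error $1/2$ thus finds one with
probability bounded away from zero. Either algorithm would give
${\rm NP}\subseteq{\rm BPP}$, and hence ${\rm NP}={\rm RP}$.
\end{proof}

\section{Consequences for Bayesian Statistics}

The Bayes factor of \cite[\S 5]{LSX} compares the independence model with its
two-class mixture. The marginal likelihood of the independence model is an
explicit product of rising factorials. So our dichotomy carries over.

\begin{cor}
For the fixed priors of Theorem \ref{main}, the Bayes factor has an FPRAS on
$\mathcal{T}(\delta,\Delta)$ if $\min(A,L)\le1$. Otherwise it cannot be
approximated there within $\exp(N^{1-\eps})$ in randomized polynomial time,
unless ${\rm NP}={\rm RP}$.
\end{cor}

\begin{example}
Suppose that $\beta_i,\delta_i,\Delta_i$ do not depend on $i$. The tractable
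cases are then $\delta\le2\beta/(k-1)$ and $\Delta\le1+(2\beta+1)/(k-1)$. The
table lists the largest tractable values for some common choices.
\begin{center}
\begin{tabular}{rccc}
\hline
Prior & $k$ & Average margin & Largest margin\\
\hline
Uniform, $\beta=1$ & 2 & 2 & 4\\
Jeffreys, $\beta=1/2$ & 2 & 1 & 3\\
Uniform, $\beta=1$ & 3 & 1 & 2\\
Uniform, $\beta=1$ & 4 & 2/3 & 2\\
\hline
\end{tabular}
\end{center}
In the first, second and fourth rows the largest margin has $L=1$ exactly. The
critical case is thus needed for the standard priors. \qed
\end{example}

The threshold $A=1$ has a statistical meaning. The two classes together carry
$2R_i$ prior counts for the $i$th variable. So $N/(N+2R_i)$ is the share of all
counts for that variable which comes from the data. With no bound on the
margins, worst-case hardness sets in once the sum of these shares exceeds one
by a fixed amount.

The candidate method of \cite{CH} relies on a Gibbs sampler. Suppose $A>1$,
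$L>1$ and ${\rm NP}\ne{\rm RP}$. By Theorem \ref{main}(b), neither that chain
nor any other efficiently implemented chain reaches the posterior in
polynomial time on all of $\mathcal{T}(\delta,\Delta)$. In the remaining cases
Algorithm \ref{alg} succeeds, although our bounds on its running time are
polynomials of high degree. We make no claim there about the ordinary Gibbs
sampler.

Our results concern the worst case, and two classes with equal priors. We
leave open the thresholds for three or more classes, and for tables drawn at
random from the model.

\end{document}
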